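# On the Optimal Robustness of Efficient Learning of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are a standard description of sequential data. Suppose that sequences of length $H$ come from a distribution within total variation distance $\eta$ of an HMM. An exponential-time learner attains error $O(\eta)$, whereas spectral methods can lose a factor of $H$. It has not been known how much of this loss polynomial time requires. We show that the answer is $\sqrt H$ for observable, rapidly mixing HMMs. We give a polynomial-time statistical query algorithm with error $\tilde O(\sqrt H\eta)$ that needs no rank condition on the transitions. We also prove that no polynomial statistical query algorithm tolerates $\eta=H^{-1/2+\epsilon}$, even with two states and two symbols. The algorithm combines outlier removal across time with a regression method whose mean absolute error is linear in the error of its input moments.

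## 1. Introduction

Learning an HMM from sample sequences is a basic problem in the theory of latent variable models. The problem contains noisy parity in general (Mossel and Roch 2006). It becomes tractable when the observations reveal enough about the hidden state, and spectral methods solve it in polynomial time when the emission and transition matrices are well conditioned (Hsu et al. 2012).

Real data are never generated exactly by an HMM, so one would like the error to remain small when the data distribution is only $\eta$-close to the model. Statistically this costs little: a minimum-distance estimate over a net of HMMs has error $O(\eta)$ from polynomially many samples (Yatracos 1985). For several models *without* hidden variables, efficient algorithms also have error independent of the number of coordinates (Diakonikolas et al. 2016, Cheng et al. 2018). For HMMs, the perturbation bounds of spectral methods grow linearly with the length $H$, so they are informative only when $\eta\lesssim1/H$. This leaves the tolerable contamination anywhere between $1/H$ and a constant.

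We locate it at $H^{-1/2}$ through the following results.

1. **Lower bounds.** Any estimator built from short-window marginals loses a factor of order $H$ (Theorem 1). Any statistical query algorithm of polynomial complexity loses a factor $H^{1/2-\epsilon}$ (Theorem 2). The second result uses only two hidden states. With one state the model is a product distribution, and length-independent error is attainable.

2. **Upper bound.** A polynomial-time statistical query algorithm attains error
$$\mathrm{poly}\big(\kappa,\ln(2H/\eta)\big)\cdot\sqrt{H\,t_{\rm mix}}\cdot\eta,$$
where $\kappa$ measures observability and $t_{\rm mix}\le H$ is the mixing time (Theorem 4). Transitions may be singular, and states and symbols may be arbitrarily rare.

We next define the model and review earlier work. Section 2 gives the negative results. Section 3 reduces the problem to learning short windows, Section 4 constructs the window learner, and Section 5 lists open questions. Proofs are in the supplementary material.

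### 1.1 Model specification and definitions

An HMM has states $z_1,\dots,z_H\in[S]$ and symbols $o_1,\dots,o_H$ in an alphabet $\mathcal A$ of size $A\ge2$. The law of $z_1$ is arbitrary. The column-stochastic matrices $T_t$ and $O_t$ give the laws of $z_{t+1}$ and $o_t$ given $z_t$, and may depend on $t$. We write $P$ for the law of $o_{1:H}$, and $\|\cdot\|$ for Euclidean and operator norms.

**Definition 1.** Fix $1\le m\le H$ and let $d=A^m$. Let $\Psi_t\in\mathbb R^{d\times S}$ have as its $i$th column the law of $o_{t:t+m-1}$ given $z_t=i$. The HMM is *observable* with parameter $\kappa=d/\gamma$ if $\|\Psi_tv\|\ge\gamma\|v\|$ for all $v$ and all $t\le H-m+1$. It has *mixing time* at most $t_{\rm mix}$ if, for all $t\le H-t_{\rm mix}$, the laws of $z_{t+t_{\rm mix}}$ given any two values of $z_t$ are within total variation distance $1/2$.

The first condition is the $m$-step weakly revealing condition of Liu et al. (2022). It implies $S,A,m\le d\le\kappa$. The second condition always holds with $t_{\rm mix}=H$.

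The learner knows $m,\gamma,t_{\rm mix}$ and $\eta\in(0,1)$. It receives independent sequences from an unknown distribution $D$ with $\mathrm{TV}(D,P)\le\eta$. It must output a *model* $\hat P$, meaning an efficient procedure for computing next-symbol probabilities. Its error is $\mathrm{TV}(\hat P,P)$.

A *statistical query* (SQ) of tolerance $\tau$ submits a function with values in $[-1,1]$ and receives its mean under $D$ to within $\tau$ (Kearns 1998). The function may use independent coins, since averaging over them gives an ordinary query. Running times count real arithmetic and standard matrix operations.

### 1.2 Related works

The closest algorithmic work is that of Hsu et al. (2012), which estimates the observable operators of Jaeger (2000) from triples of symbols. It also treats distributions close to an HMM. Its bounds depend on the least relevant singular value of the bigram matrix, and Theorem 1 shows that such an estimator must lose a factor of order $H$. Golowich et al. (2022a,b) prove that observable models forget their past, and obtain quasi-polynomial algorithms for the controlled, uncontaminated problem. Kakade et al. (2023) and Liu and Moitra (2025) learn HMMs from conditional queries, which are unavailable here.

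In robust statistics, Diakonikolas et al. (2016) learn binary product distributions with error $\tilde O(\sqrt\eta)$. Cheng et al. (2018) treat fully observed Bayesian networks under balance conditions. Our outlier removal is a version of their spectral filter, combined with covariance banding (Bickel and Levina 2008). Our SQ bound uses moment matching (Diakonikolas et al. 2017, 2022) and the Fourier argument of Blum et al. (1994). Rohatgi et al. (2025) study the growth of misspecification error with sequence length for next-token prediction, and prove conditional hardness for autoregressive linear models.

The window learner uses a technique from private regression. Li et al. (2024) showed that adaptively chosen bounded statistics make the mean *absolute* prediction error nearly linear in the moment error, with no eigenvalue condition. Chen et al. (2025) obtained polynomial dependence on the dimension. In our setting the covariates are unobserved, and the fitted matrices are multiplied together, so errors can compound. We also use history functions as instruments (Hefny et al. 2015), stability of the true operators (Liu et al. 2022), and the usual determinant potential (Abbasi-Yadkori et al. 2011).

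## 2. Motivating negative results and examples

### 2.1 Fundamental limits of window marginals

Spectral methods see the data only through the frequencies of short substrings. These frequencies cannot show whether anomalies at different times occur in the same sequences.

**Theorem 1.** *Let $1\le w\le H$. Consider an estimator whose input is the collection of exact marginals of $D$ on intervals of length $w$. For some one-state binary HMM $P$ and some $D$ with $\mathrm{TV}(D,P)\le\eta$, its expected error is at least $0.3\min\{1,\eta\lfloor H/w\rfloor\}$.*

A better algorithm must therefore compare distant parts of a sequence.

### 2.2 Fundamental limits of statistical queries

Such comparisons give length-independent error for product distributions. One hidden bit is enough to prevent this.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $a\ge1$. For infinitely many $H$ there is a family of HMMs with $S=A=2$, $m=1$, $\kappa=O(\ln H)$ and $t_{\rm mix}=O(\ln^3H)$ that has the following property. For every algorithm making at most $H^a$ statistical queries of tolerance $H^{-a}$, there are a member $P$, a distribution $D$ with*
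$$\mathrm{TV}(D,P)\le H^{-1/2+\epsilon},$$
*and valid query answers for which the error is at least $1/2$ with probability $1-o(1)$.*

The sequence consists of $N$ short independent blocks. With probability $1/N$ a block is weakly correlated with a secret pattern, and otherwise it is uniform. A typical sequence contains a special block, so the learner has to find the patterns.

The low-degree moments of a block can be erased by changing its density by about $1/N$ in $L_2$. Such changes add in squares across blocks, so their total cost is about $N^{-1/2}$. The probabilities of the special blocks add linearly, to a constant.

### 2.3 Discussion: the need for linear error dependence

Suppose that we measure one statistic in each of $J$ windows. At best, outlier removal gives errors $e_1,\dots,e_J$ with $\sum_je_j^2\approx\eta^2$, and hence $\sum_je_j\lesssim\sqrt J\eta$. This matches Theorem 2 provided that each window is learned with error *linear* in $e_j$.

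A squared-error analysis typically bounds the mean-square error by $e_j$, and so the absolute error by $\sqrt{e_j}$. The total would then be $J^{3/4}\sqrt\eta$, which is useless even at $\eta=1/J$. We therefore work with absolute errors throughout. The window learner must also succeed without knowing $e_j$, because the contamination determines which windows receive large errors.

## 3. Joint filtering framework

Set
$$L=m\,\lceil64\kappa^{10}\rceil\,\lceil\log_2(2\kappa^2H/\eta)\rceil,\qquad J=\lceil H/L\rceil .$$
Cut the sequence into consecutive blocks $Y_1,\dots,Y_J$ of length $L$, the last possibly shorter. *Window* $j$ is $(Y_{j-1},Y_j)$, with $Y_0$ empty. Its law $P_j$ under $P$ is again an observable HMM. Our first lemma is a form of belief contraction (Golowich et al. 2022a), and shows that these windows suffice.

**Lemma 1.** *For every $j$, $\ \mathbb E_P\,\mathrm{TV}\big(P(Y_j\in\cdot\mid Y_{1:j-1}),\,P(Y_j\in\cdot\mid Y_{j-1})\big)\le\eta/H$.*

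### 3.1 Window oracle with linear error

**Definition 2.** A *window oracle* with parameters $Q,\mathcal E\ge1$ adaptively submits at most $Q$ queries that depend only on window $j$. It receives arbitrary answers in $[-1,1]$ and outputs a model $\hat P_j$. Let $e_j$ be the largest difference between an answer and the mean of its query under $P_j$. The oracle is not told $e_j$. With probability at least $1-\delta/(2H)$ over its own coins, it must satisfy
$$\mathrm{TV}(\hat P_j,P_j)\le\mathcal E\,(e_j+\eta/H).$$

### 3.2 The joint filtering algorithm

We run the $J$ oracles in parallel and answer their queries together. Put
$$\xi=\frac{\eta}{24J^2},\qquad b=\min\big\{J,\;2+t_{\rm mix}\lceil\log_2(J/\xi)\rceil\big\},\qquad r^2=20\,b\ln(1/\xi).$$

> **Algorithm 1 (joint filtering).** In each of $Q$ rounds, let $X\in[-1,1]^J$ list the values of the current queries on one sequence, evaluated with independent coins. An oracle that has finished contributes $0$.
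>
> 1. Estimate every $\mathbb E_DX_i$ and $\mathbb E_DX_iX_j$ to within $\eta$, obtaining $\nu_i\in[-1,1]$ and $\nu_{ij}=\nu_{ji}$. Set $\Gamma_{ij}=\nu_{ij}-\nu_i\nu_j$ if $|i-j|<b$, and $\Gamma_{ij}=0$ otherwise. Set $\mathcal K=\mathbb R^J$.
> 2. Let $Z=(X-\nu)\mathbf 1\{X-\nu\in\mathcal K\}$. Estimate its mean and covariance under $D$ to within $\eta$ in norm, obtaining $\hat\mu$ and a symmetric $\hat\Sigma$.
> 3. If $\hat\Sigma-\Gamma$ has a unit eigenvector $v$ with eigenvalue above $30\eta r^2$, intersect $\mathcal K$ with $\{x:|v^\top x|\le r\}$ and return to step 2.
> 4. Otherwise answer with $\nu+\hat\mu$, clipped to $[-1,1]^J$.
>
> Finally, output $\hat P(y_{1:J})=\prod_j\hat P_j(y_j\mid y_{j-1})$.

Mixing makes the uncontaminated covariance nearly banded. Its entries can be estimated one at a time, and this supplies the reference matrix $\Gamma$ that the filter needs.

**Lemma 2.** *If $\eta\sqrt H\le1/10$, each round uses $O(J^3)$ statistical queries of tolerance $\Omega(\eta/J)$. Its answer vector is within Euclidean distance $14\eta r$ of $\mathbb E_PX$.*

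**Theorem 3.** *Suppose that $\eta\sqrt H\le1/10$. With probability at least $1-\delta/2$, Algorithm 1 satisfies*
$$\mathrm{TV}(\hat P,P)=O\Big(\mathcal E\sqrt{Q\,H\,t_{\rm mix}}\;\eta\ln(2H/\eta)\Big).$$

It remains to construct an oracle for which $Q$ and $\mathcal E$ depend only polylogarithmically on $H/\eta$.

## 4. Transported ridge regression (TRR)

Fix a window of length $n\le2L$, renumber its times from $1$, and let $h=n-m$. For a string $x$ of length $t\le h$, define $q(x)\in\mathbb R^d$ by
$$q(x)_w=\Pr[o_{1:t}=x,\ o_{t+1:t+m}=w].$$
We call $t$ the *level* of $x$. All probabilities in this section refer to $P_j$.

### 4.1 Key idea: a ridge penalty that follows the history

Let $M_{t,o}=T_t\,\mathrm{diag}(O_t[o,\cdot])$. At a level $t<h$, put $B_o=\Psi_{t+2}M_{t+1,o}\Psi_{t+1}^\dagger$. The level will always be clear from context. Write $B_f$ for the product of these operators along a string $f$.

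**Lemma 3.** *We have $q(xo)=B_oq(x)$. From any starting level $s$, $\ \sum_{|f|=k}\|B_f\|\le\kappa$ for all $0\le k\le h-s$.*

A *test* at level $t<h$ is a possibly randomized function $g:\mathcal A^t\to[-1,1]$. Writing $g(x)$ also for its mean, define
$$u(g)=\sum_xg(x)q(x),\qquad w_o(g)=\sum_xg(x)q(xo)=B_ou(g).$$
Each coordinate of these vectors is the mean of a query. Measuring a test thus gives one noisy regression example for every $B_o$.

Noisy examples cannot determine $B_o$ in directions that are weakly excited. Discarding those directions can destroy stability. For instance, $\left(\begin{smallmatrix}0&4\\0&0\end{smallmatrix}\right)$ is nilpotent, but its product with the projection onto $(1,1)$ has eigenvalue $2$. We instead give each history its own ridge penalty, updated like the covariance of a Kalman filter (Kalman 1960). The fitted operators then inherit the stability in Lemma 3.

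### 4.2 Overview of the algorithm

Given $\tau\in(0,1]$, set
$$k_0=\lceil8d\log_2(2d/\tau)\rceil,\qquad\rho=\frac1{3A\kappa n},\qquad\lambda=\frac{2\kappa\tau\sqrt{k_0}}{\rho}.$$
The matrices $U_t$ and $W_{t,o}$ hold, as columns, the measured vectors $\hat u(g)$ and $\hat w_o(g)$ of the tests kept at level $t$. Let $\Lambda_t=\tau^2I+U_tU_t^\top$.

> **Algorithm 2 (TRR with parameter $\tau$).**
>
> 1. Measure $q(\emptyset)$ to obtain $\hat q(\emptyset)$. Begin with no tests kept.
> 2. Define $\hat q$ by TRR-Propagate. Measure all candidates from TRR-Test.
> 3. If a candidate $g$ at some level $t$ has $\|\Lambda_t^{-1/2}\hat u(g)\|>1$, keep it and return to step 2.
> 4. Otherwise convert $\hat q$ to a model as in Section 4.5.

A run is *accurate* if every answer has error at most $\tau/\kappa$. In that case every measured vector has Euclidean error at most $\tau$.

### 4.3 The TRR-Propagate subroutine

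Start from $V(\emptyset)=I$. For $x$ at level $t<h$, put $\sigma(x)=\|V(x)\|^{1/2}$ and $R(x)=\lambda^2V(x)/\sigma(x)^2$, and define
$$\begin{aligned}
\hat B(x,o)&=W_{t,o}U_t^\top\big(U_tU_t^\top+R(x)\big)^{-1},\\
V(xo)&=\hat B(x,o)V(x)\hat B(x,o)^\top+\rho^2\sigma(x)^2I,\\
\hat q(xo)&=\hat B(x,o)\,\hat q(x).
\end{aligned}$$
The definition of $\sigma$ also applies at level $h$. These quantities are computed on demand along a given string. Let $\hat B_f(x)$ be the product of the fitted operators along $f$, starting from history $x$.

**Lemma 4.** *Throughout an accurate run, the following hold whenever the strings involved have length at most $h$:*

1. $\sum_{|f|=k}\sigma(xf)\le2\kappa\,\sigma(x)$.
2. $\|\hat B_f(xo)\|\le\sigma(xof)/(\rho\,\sigma(x))$ *and* $\|\hat B_y(\emptyset)\|\le\sigma(y)$.
3. $\|(\hat B(x,o)-B_o)\Lambda_{|x|}^{1/2}\|\le2\kappa\lambda$.

By part 3, the error introduced at level $t$ is controlled by the *mean absolute leverage*
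$$\mathcal L_t=\sum_{|x|=t}\|\Lambda_t^{-1/2}\hat q(x)\|.$$

### 4.4 The TRR-Test subroutine

Large leverage at level $t$ may come from a direction missing at that level, or from an earlier error that was carried forward. The candidates detect both causes.

For $|y|=t<h$, let $\zeta_t(y)$ be the unit vector in the direction of $\Lambda_t^{-1/2}\hat q(y)$, or zero if this vector vanishes. Fix one string $x_s$ at each level $s$. For $|x|=s<t$, define
$$G_t(x,o)=\frac{\rho\tau}{2\kappa}\sum_{|f|=t-s-1}\hat B_f(xo)^\top\Lambda_t^{-1/2}\zeta_t(xof),$$
$$F_t(x,o)=\frac1{4\kappa\lambda}\Lambda_s^{1/2}\big(\hat B(x,o)-\hat B(x_s,o)\big)^\top G_t(x,o).$$
In an accurate run, Lemma 4 shows that these vectors have norm at most $1$. The candidates are the coordinates of $\zeta_t$ at level $t$, and those of $G_t(\cdot,o)$ and $F_t(\cdot,o)$ at each level $s<t$. There are at most $3Adn^2$ of them. We evaluate the sums over $f$ by particle splitting (Kahn and Harris 1951).

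**Lemma 5.** *Each candidate can be implemented as a randomized test running in time $\mathrm{poly}(n,\kappa,1/\tau)$. In an accurate run, its mean is everywhere within $\tau$ of the function defined above. With this implementation:*

1. *Every run keeps at most $k_0$ tests per level.*
2. *At the end of an accurate run, $\mathcal L_t\le3d+2\kappa+36nAd\kappa^2\lambda/(\rho\tau)$ for all $t<h$.*

The ratio $\lambda/\tau$ depends on $\tau$ only through a logarithm.

### 4.5 The TRR-Aggregate subroutine

For $|y|\le h$, let $\hat p(y)$ be the sum of the entries of $\hat q(y)$. For $y=xw'$ with $|x|=h$, let $\hat p(y)$ be the sum of the entries of $\hat q(x)$ whose index begins with $w'$. The model returned by Algorithm 2 follows $x$ by $o$ with probability proportional to $\max\{\hat p(xo),0\}$. It chooses uniformly if all these weights vanish.

To handle the unknown error level, we use the method of Lepski (1990). Run Algorithm 2 with $\tau_i=2^{-i}$ for $0\le i\le I=\lceil\log_2(H/\eta)\rceil$, obtaining models $\hat P^{(i)}$. Estimate their pairwise distances to within $\tau_I$ by simulation. Return the model of largest index whose estimated distance to every earlier $\hat P^{(i)}$ is at most $3\mathcal E_0\tau_i$, where $\mathcal E_0$ is given by the next lemma.

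**Lemma 6.** *There is an explicit $\mathcal E_0=\mathrm{poly}(n,\kappa)\ln(2H/\eta)\ge1$ such that every accurate run has error at most $\mathcal E_0\tau_i$. The combined procedure is a polynomial-time window oracle with $\mathcal E=10\kappa\mathcal E_0$ and $Q=\mathrm{poly}(n,\kappa)\ln^2(2H/\eta)$.*

### 4.6 Consequences for robust learning of HMMs

**Theorem 4.** *Let $P$ satisfy Definition 1 and let $\mathrm{TV}(D,P)\le\eta$. There is an algorithm that uses $\mathrm{poly}(H,\kappa,1/\eta,\ln(1/\delta))$ time and samples from $D$, and with probability at least $1-\delta$ outputs a model with*
$$\mathrm{TV}(\hat P,P)\le C\big(\kappa\ln(2H/\eta)\big)^{C}\sqrt{H\,t_{\rm mix}}\;\eta,$$
*where $C$ is an absolute constant. It accesses $D$ only through polynomially many statistical queries of tolerance $\Omega(\eta/H)$.*

*Proof.* The bound is trivial if $\eta\sqrt H>1/10$. Otherwise apply Theorem 3 with the oracle of Lemma 6, noting that $n\le2L=\mathrm{poly}(\kappa)\ln(2H/\eta)$. Answer each statistical query by an average over fresh samples. By Hoeffding's inequality, polynomially many samples make all answers valid with probability $1-\delta/2$. ∎

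**Remark.** Consider HMMs with $\kappa,t_{\rm mix}\le\mathrm{polylog}(H)$. The error in Theorem 4 tends to zero at $\eta=H^{-1/2-\epsilon}$. By Theorem 2, every polynomial SQ algorithm fails at $\eta=H^{-1/2+\epsilon}$. The exponent $1/2$ is therefore optimal among SQ algorithms. We have not optimized the polynomial in $\kappa$, and the output model need not itself be an HMM.

## 5. Conclusion and future directions

### 5.1 Slowly mixing chains

Mixing is used only in Lemma 2. Without it, Theorem 4 gives a factor of order $H$.

**Question 1.** Can the factor $\sqrt{t_{\rm mix}}$ be removed?

### 5.2 Homogeneous models

The upper bound covers time-homogeneous HMMs. The lower bound uses a different secret in each block.

**Question 2.** Is the loss of $\sqrt H$ necessary when $T_t$ and $O_t$ do not depend on $t$?

### 5.3 Hardness beyond statistical queries

**Question 3.** Does Theorem 2 extend to all polynomial-time algorithms under a standard cryptographic assumption?

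# Supplementary materials

## A. Proofs of lower bounds

### A.1 Proof of Theorem 1

Let $N=\lfloor H/w\rfloor$, and let $P_0$ be the point mass on the all-zero string. Let $P_1$ put independent Bernoulli($\eta$) bits at positions $w,2w,\dots,Nw$, and zeros elsewhere. Both are one-state HMMs. Let $D_0$ put a single common Bernoulli($\eta$) bit at those positions, so that $\mathrm{TV}(D_0,P_0)=\eta$.

An interval of length $w$ contains at most one of these positions. The estimator therefore has the same input for $(P,D)=(P_0,D_0)$ and for $(P,D)=(P_1,P_1)$. Since
$$\mathrm{TV}(P_0,P_1)=1-(1-\eta)^N\ge(1-e^{-1})\min\{1,\eta N\},$$
the triangle inequality proves the claim. ∎

### A.2 Proof of Theorem 2

**The family.** Let $N$ be large, $\beta=1/\ln N$, $\ell=\lceil16\ln^3N\rceil$ and $H=N\ell$. Then $16\ln N\le\beta^2\ell\le17\ln N$ and $H\le N^2$.

The hidden state is constant on each of $N$ blocks of length $\ell$. It is drawn independently for each block, and is *special* with probability $1/N$. For $s\in\{\pm1\}^H$, the HMM $P_s$ emits at time $t$ a sign with mean $\beta s_t$ in the special state, and a uniform sign otherwise. Each emission matrix has determinant $\pm\beta/2$ and norm at most $3/2$. We may thus take $\gamma=\beta/3$ and $t_{\rm mix}=\ell$.

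**The contamination.** All densities and $L_q$ norms below are relative to the uniform measure. When $s$ is all ones, a block has density
$$p(x)=1+\frac1N\sum_{\emptyset\ne I\subseteq[\ell]}\beta^{|I|}x^I,\qquad x^I=\prod_{i\in I}x_i,$$
and $p\ge1-1/N$. Put $q=8a+4$. Choose $c\in(0,1)$ so small that $c\ln(17e/c)\le\epsilon$ and $c\ln q\le1/2$. Let $k=\lfloor c\ln N\rfloor$ and $f=\sum_{1\le|I|\le k}\beta^{|I|}x^I$. Then
$$\|f\|_2^2\le\sum_{i\le k}\frac{(17\ln N)^i}{i!}\le(17/c)^{k}e^{c\ln N}\le N^{\epsilon}.$$

Let $f_0=f\mathbf 1\{|f|\le N/4\}$ and $p'=p-(f_0-\mathbb Ef_0)/N$. This is a density, since it has mean $1$ and $p'\ge1/2-1/N$. Moreover,
$$\mathrm{KL}(p'\|p)\le\chi^2(p'\|p)\le2\|f\|_2^2/N^2.$$
Let $D_s$ be the law of $N$ independent blocks from $p'$, multiplied coordinatewise by $s$. Additivity of KL and Pinsker's inequality give, for large $N$,
$$\mathrm{TV}(D_s,P_s)\le N^{-1/2+\epsilon/2}\le H^{-1/2+\epsilon}.$$

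**Fourier coefficients.** The hypercontractive inequality states that $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for every $q\ge2$ and every polynomial $f$ of degree at most $k$ on the cube (O'Donnell 2014, Theorem 9.21). Here it gives $\|f\|_q\le N^{1/2}$. Hence
$$\mathbb E|f-f_0|\le\|f\|_q^q(4/N)^{q-1}\le4^{q-1}N^{-4a-1}.$$
Every nonconstant Fourier coefficient of $p'$ therefore has absolute value at most $\beta^{k+1}+\mathbb E|f-f_0|\le N^{-4a}$ for large $N$. All coefficients of a density are at most $1$ in absolute value. It follows that the coefficient of $D_s$ at a nonempty $I\subseteq[H]$ is $c_Is^I$, with $|c_I|\le N^{-4a}$.

For uniformly random $s$ and any query $\varphi$, Parseval's identity gives
$$\mathbb E_s\big(\mathbb E_{D_s}\varphi-\mathbb E_{\rm unif}\varphi\big)^2=\sum_{I\ne\emptyset}c_I^2\hat\varphi(I)^2\le N^{-8a}.$$
Run the algorithm with every query answered by its uniform mean. Its queries and its output $\hat P$ are then independent of $s$. By Chebyshev's inequality and a union bound, all these answers are valid for $D_s$ except with probability $H^{3a}N^{-8a}\le1/N$.

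**The error.** Let $E_s$ be the set of strings $x$ in which some block satisfies $\sum_tx_ts_t\ge\beta\ell/2$. Hoeffding's inequality gives
$$P_s(E_s)\ge(1-e^{-1})(1-e^{-\beta^2\ell/8})\ge0.6.$$
For each fixed $x$, it also gives $\Pr_s[x\in E_s]\le Ne^{-\beta^2\ell/8}\le1/N$. Thus $\hat P(E_s)\le0.1$ except with probability $10/N$, and in that case the error is at least $1/2$.

Use the oracle that returns the uniform mean whenever this is valid. Averaged over $s$, the error is at least $1/2$ with probability at least $1-11/N$. Some fixed $s$ does as well as the average. ∎

## B. Proofs for the joint filtering framework

### B.1 Proof of Lemma 1

We measure forgetting by exterior products, as in Atar and Zeitouni (1997). For $u,v\in\mathbb R^S$, let $u\wedge v=(u_kv_l-u_lv_k)_{k<l}$. Probability vectors satisfy
$$\mathrm{TV}(u,v)\le\|u\wedge v\|_1\le2\,\mathrm{TV}(u,v).\tag{1}$$
The first inequality follows from $u_k-v_k=\sum_l(u_kv_l-u_lv_k)$. The second follows from $u\wedge v=u\wedge(v-u)$.

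For a value $f$ of $o_{s:t-1}$, let $M_f$ be the corresponding product of the matrices $M_{\cdot,o}$ of Section 4.1. Its $i$th column $M_fe_i$ equals $p_i(f)b_i^f$, where $p_i(f)=\Pr[f\mid z_s=i]$ and $b_i^f$ is the law of $z_t$ given $f$ and $z_s=i$. Define
$$\Phi(s,t)=\sum_{i<i'}\sum_f\|M_fe_i\wedge M_fe_{i'}\|_1^{1/2}.$$
The identity $Mu\wedge Mv=\sum_{k<l}(u\wedge v)_{kl}\,Me_k\wedge Me_l$ implies $\Phi(s,t')\le\Phi(s,t)\Phi(t,t')$ for $s\le t\le t'$.

Write $\omega=\sqrt{p_i(f)p_{i'}(f)}$ and $\theta=\mathrm{TV}(b_i^f,b_{i'}^f)$. Unmarked sums range over $i<i'$ and $f$, omitting terms with $\omega=0$. By (1) and Cauchy–Schwarz,
$$\sum\omega\sqrt\theta\le\Phi(s,t)\le\sqrt2\sum\omega\sqrt\theta,\qquad\Omega(t):=\sum\omega\le S^2/2.$$
In particular, $\Phi\le S^2$.

Observability gives $\mathrm{TV}(\Psi_tb_i^f,\Psi_tb_{i'}^f)\ge\theta/\kappa$. Any two distributions satisfy $1-\sum_w\sqrt{u_wv_w}\ge\mathrm{TV}(u,v)^2/2$. Therefore
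$$\Omega(t)-\Omega(t+m)\ge\frac1{2\kappa^2}\sum\omega\theta^2.$$
Let $K=\lceil64\kappa^{10}\rceil$, and suppose that $s+Km\le H$. By telescoping, some $t\in\{s,s+m,\dots,s+(K-1)m\}$ has $\sum\omega\theta^2\le\kappa^2S^2/K$. For this $t$, Hölder's inequality gives
$$\Phi(s,t)\le\sqrt2\,\Big(\sum\omega\Big)^{3/4}\Big(\sum\omega\theta^2\Big)^{1/4}\le\sqrt2\,(\kappa^{10}/K)^{1/4}\le\tfrac12.$$
Now let $s$ be the first time in block $j-1$, where $j\ge2$. Apply this argument $\lceil\log_2(2\kappa^2H/\eta)\rceil$ times in succession, and bound the remaining factor by $S^2$. We obtain $\Phi(s,s+L)\le\eta/(2H)$.

Let $\pi$ be the law of $z_s$. The laws of $z_{s+L}$ given $Y_{1:j-1}$ and given $Y_{j-1}=f$ are both mixtures of the $b_i^f$, weighted by the respective posteriors of $z_s$. By convexity, their expected distance is at most
$$\sum_f\sum_{i\ne i'}\frac{\pi_ip_i(f)\,\pi_{i'}p_{i'}(f)}{\sum_k\pi_kp_k(f)}\,\theta\le2\sum\omega\theta\le2\Phi(s,s+L)\le\frac\eta H.$$
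Here the fraction is at most $\min\{p_i(f),p_{i'}(f)\}\le\omega$. Since $Y_j$ depends on the past only through $z_{s+L}$, the lemma follows. ∎

### B.2 Proof of Lemma 2

**The uncontaminated vector.** Windows whose indices differ by at least $b$ are separated by at least $t_{\rm mix}\lceil\log_2(J/\xi)\rceil$ steps. Given everything up to the end of the earlier window, the first state of the later one is within $\xi/J$ of its marginal law. So under $P$, any set of coordinates of $X$ with pairwise index gaps at least $b$ is within total variation distance $\xi$ of independent.

This has two consequences. First, covariances outside the band are at most $2\xi$ in absolute value. Inside the band, $\nu_i$ and $\nu_{ij}$ are within $3\eta$ of the corresponding means under $P$, so $\Gamma_{ij}$ has error at most $9\eta$. Bounding row sums gives
$$\|\Gamma-\mathrm{Cov}_P(X)\|\le18b\eta+2J\xi\le\eta r^2.\tag{2}$$

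Second, fix a unit vector $v$ and split its coordinates into residue classes modulo $b$. By Hoeffding's inequality, a class $\mathcal C$ contributes at most $\|v_{\mathcal C}\|\sqrt{2\ln(1/\xi)}$ to $|v^\top(X-\mathbb E_PX)|$, except with probability $3\xi$. We have $\sum_{\mathcal C}\|v_{\mathcal C}\|\le\sqrt b$ and $\|\nu-\mathbb E_PX\|\le3\eta\sqrt J\le1$. Hence
$$\Pr\nolimits_P\big[|v^\top(X-\nu)|>r\big]\le3b\xi\le\eta/(8J).\tag{3}$$

**A coupling.** Suppose that $\mathcal K$ is an intersection of at most $J$ slabs. By (3), the event $X-\nu\notin\mathcal K$ has probability at most $\eta$ under $P$, and so at most $2\eta$ under $D$. We can couple $Z$ under $D$ with $X-\nu$ under $P$ so that they agree outside an event $E$ of probability at most $2\eta$. Their coordinates differ by at most $2$, so $\|\mathbb EZ\|\le7\eta\sqrt J\le1$.

For a unit vector $v$, write $z=v^\top Z$ and $y=v^\top(X-\nu)$ in this coupling. Since $y^2\le4J$, (3) gives $\mathbb E[y^2\mathbf 1_E]\le3\eta r^2$. For every $|c|\le1$ we thus have
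$$\mathbb E[(y-c)^2\mathbf 1_E]\le7\eta r^2.\tag{4}$$
Because $y=z$ outside $E$, we also have
$$\mathbb E[(z-c)^2\mathbf 1_E]=\mathbb E(z-c)^2-\mathbb E(y-c)^2+\mathbb E[(y-c)^2\mathbf 1_E].\tag{5}$$

**Termination.** If step 3 selects $v$, then (2) implies $\mathrm{Var}\,z\ge\mathrm{Var}\,y+28\eta r^2$. With $c=\mathbb Ey$, (5) gives $\mathbb E[(z-c)^2\mathbf 1_E]\ge28\eta r^2$. The part with $|z|\le r$ contributes at most $8\eta r^2$. Since $(z-c)^2\le9J$ and $r^2\ge20$,
$$\Pr[|z|>r]\ge\frac{20\eta r^2}{9J}\ge\frac{40\eta}J.$$
The new slab removes at least this much additional $D$-mass. As $J$ slabs remove at most $2\eta$ in total, fewer than $J$ are ever added. Each pass needs $O(J^2)$ queries of tolerance $\Omega(\eta/J)$.

**Accuracy.** At termination, $\mathrm{Var}\,z\le\mathrm{Var}\,y+32\eta r^2$ for every unit $v$. With $c=\mathbb Ez$, (4) and (5) give $\mathbb E[(z-c)^2\mathbf 1_E]\le39\eta r^2$. By Cauchy–Schwarz,
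$$|\mathbb Ez-\mathbb Ey|\le\mathbb E\big[(|z-c|+|y-c|)\mathbf 1_E\big]\le(\sqrt{78}+\sqrt{14})\,\eta r\le13\eta r.$$
Estimating the mean adds at most $\eta$, and clipping cannot increase the error. ∎

### B.3 Proof of Theorem 3

Summing Lemma 2 over rounds gives $\sum_je_j^2\le Q(14\eta r)^2$. Hence $\sum_je_j\le14\eta r\sqrt{JQ}$.

Couple $P$ and $\hat P$ block by block, and apply Lemma 1. This gives
$$\mathrm{TV}(P,\hat P)\le\sum_j\Big(\frac\eta H+\mathbb E_P\,\mathrm{TV}\big(P_j(\cdot\mid Y_{j-1}),\hat P_j(\cdot\mid Y_{j-1})\big)\Big)\le\eta+2\sum_j\mathrm{TV}(P_j,\hat P_j).$$
All oracles succeed with probability at least $1-\delta/2$. The right side is then at most $3\mathcal E\eta+28\mathcal E\eta r\sqrt{JQ}$. Finally, $r=O(\sqrt{t_{\rm mix}}\ln(2H/\eta))$. ∎

## C. Proofs for the TRR method

### C.1 Proof of Lemma 3

For $|x|=t$, let $\alpha(x)=\Pr[o_{1:t}=x,z_{t+1}=\cdot]$. Then $q(x)=\Psi_{t+1}\alpha(x)$ and $\alpha(xo)=M_{t+1,o}\alpha(x)$. Since $\Psi^\dagger\Psi=I$, we get $q(xo)=B_oq(x)$.

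For $k\ge1$, the same cancellation gives $B_f=\Psi_{s+k+1}M_f\Psi_{s+1}^\dagger$. Thus $\|B_f\|\le\gamma^{-1}\sum_i\|M_fe_i\|_1$. Summing over $f$ gives at most $S/\gamma\le\kappa$. The case $k=0$ is immediate. ∎

### C.2 Proof of Lemma 4

Fix $x$ and $o$, and drop them from the notation. Each column of $BU-W$ has norm at most $(\kappa+1)\tau$. There are at most $k_0$ columns by Lemma 5(1), whose proof does not use the present lemma. Hence $\|BU-W\|\le\rho\lambda$.

The normal equation $\hat B(UU^\top+R)=WU^\top$ gives
$$\begin{aligned}(BU-W)(BU-W)^\top+BRB^\top={}&(\hat BU-W)(\hat BU-W)^\top+\hat BR\hat B^\top\\&+(B-\hat B)(UU^\top+R)(B-\hat B)^\top.\end{aligned}$$
Consequently,
$$\hat BR\hat B^\top+(B-\hat B)(UU^\top+R)(B-\hat B)^\top\preceq BRB^\top+\rho^2\lambda^2I.\tag{6}$$

*Part 1.* Drop the second term on the left of (6) and multiply by $\sigma(x)^2/\lambda^2$. With the definition of $V(xo)$, this yields
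$$V(xo)\preceq B_oV(x)B_o^\top+2\rho^2\sigma(x)^2I.\tag{7}$$
Iterate along a string $f$ of length $k$, and take norms and square roots:
$$\sigma(xf)\le\|B_f\|\sigma(x)+\sqrt2\rho\sum_{i=0}^{k-1}\sigma(xf_{1:i})\,\|B_{f_{i+2:k}}\|.$$
Let $a_k=\sum_{|f|=k}\sigma(xf)/\sigma(x)$. By Lemma 3, $a_k\le\kappa+\sqrt2\rho A\kappa\sum_{i<k}a_i$. Since $\sqrt2\rho A\kappa n\le1/2$, induction gives $a_k\le2\kappa$.

*Part 2.* The recursion for $V$ gives
$$V(xof)\succeq\hat B_f(xo)V(xo)\hat B_f(xo)^\top\succeq\rho^2\sigma(x)^2\hat B_f(xo)\hat B_f(xo)^\top.$$
In the same way, $V(y)\succeq\hat B_y(\emptyset)\hat B_y(\emptyset)^\top$.

*Part 3.* By (7), $\sigma(xo)^2\le2\kappa^2\sigma(x)^2$. Therefore $R(xo)\succeq\frac{\lambda^2\rho^2}{2\kappa^2}I\succeq\tau^2I$. Also $R(\emptyset)=\lambda^2I\succeq\tau^2I$. So $UU^\top+R\succeq\Lambda$ at every history, and (6) gives
$$\|(B-\hat B)\Lambda^{1/2}\|^2\le(\kappa^2+\rho^2)\lambda^2\le4\kappa^2\lambda^2.\qquad∎$$

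### C.3 Proof of Lemma 5

**Part 1.** Keeping a test at least doubles $\det\Lambda_t$. Answers lie in $[-1,1]$, so each column has squared norm at most $d$. After $k$ tests are kept, the AM–GM inequality gives $2^k\le(1+k/\tau^2)^d$. This fails at $k=k_0$.

**Implementation.** The coordinates of $\zeta_t$ can be computed exactly. Every other candidate, evaluated at $x$, is a sum $\sum_yc(y)$ over the length-$t$ extensions $y$ of $x$. Each term is computable in polynomial time. In an accurate run, Lemma 4 gives $|c(y)|\le\sigma(y)/(2\kappa\sigma(x))$.

Start with one particle at $x$. For each symbol $o$, a particle at a string $y$ with $|y|<t$ independently produces children at $yo$. Their number is $\sigma(yo)/\sigma(y)$, randomly rounded to an adjacent integer with the same mean. The expected number of particles at $y$ is then $\sigma(y)/\sigma(x)$. Summing $c(y)\sigma(x)/\sigma(y)$ over the particles at level $t$ gives an unbiased estimate of the candidate.

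By Lemma 4(1), the expected total number of particles is at most $2\kappa n$. The same lemma shows that the descendants of any one particle have expected contribution at most $1$ in absolute value. The variance of a rounded count is at most its mean. Exposing the generations one at a time therefore bounds the variance of the estimate by $2\kappa n$.

Average $N_1=\lceil8\kappa n/\tau^2\rceil$ independent copies and clip to $[-1,1]$. Return $0$ instead if the number of particles would exceed $4\kappa nN_1/\tau$. This procedure is bounded and takes polynomial time in every run. In an accurate run, the clipped average has expected absolute error at most $\tau/2$, and the cutoff occurs with probability at most $\tau/2$. The bias is thus at most $\tau$.

**Part 2.** Let $g$ be the exact version of a candidate at level $s$. Since $\sum_x\|q(x)\|\le1$, the measured vector is within $2\tau$ of $u(g)$. No candidate is kept at termination, so $\|\Lambda_s^{-1/2}u(g)\|\le3$. Let $Z$ be any of the vector-valued functions $\zeta_s$, $G_t(\cdot,o)$, $F_t(\cdot,o)$ at level $s$. For every fixed matrix $N$, summing over coordinates gives
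$$\Big|\sum_{|x|=s}\big\langle Z(x),N\Lambda_s^{-1/2}q(x)\big\rangle\Big|\le3d\|N\|.\tag{8}$$

Telescoping over the ways of writing $y=xof$ gives
$$\hat q(y)=q(y)+\hat B_y(\emptyset)\big(\hat q(\emptyset)-q(\emptyset)\big)+\sum_{y=xof}\hat B_f(xo)\big(\hat B(x,o)-B_o\big)q(x).$$
Substitute this into $\mathcal L_t=\sum_y\langle\zeta_t(y),\Lambda_t^{-1/2}\hat q(y)\rangle$. The first term contributes at most $3d$, by (8). The second contributes at most $\sum_y\sigma(y)\le2\kappa$, by Lemma 4 and $\|\Lambda_t^{-1/2}\|\le1/\tau$. The third contributes
$$\frac{2\kappa}{\rho\tau}\sum_{s<t}\sum_o\sum_{|x|=s}\big\langle G_t(x,o),(\hat B(x,o)-B_o)q(x)\big\rangle.$$
Fix $s$ and $o$, and let $N=(\hat B(x_s,o)-B_o)\Lambda_s^{1/2}$. This matrix does not depend on $x$, and $\|N\|\le2\kappa\lambda$. The inner product equals
$$4\kappa\lambda\big\langle F_t(x,o),\Lambda_s^{-1/2}q(x)\big\rangle+\big\langle G_t(x,o),N\Lambda_s^{-1/2}q(x)\big\rangle.$$
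By (8), its sum over $x$ is at most $18d\kappa\lambda$. Summing over $s$ and $o$ proves the bound. ∎

### C.4 Proof of Lemma 6

**One accurate run.** Telescoping in the other order gives
$$\hat q(y)-q(y)=B_y\big(\hat q(\emptyset)-q(\emptyset)\big)+\sum_{y=xof}B_f\big(\hat B(x,o)-B_o\big)\hat q(x).$$
Let $\bar{\mathcal L}$ be the bound in Lemma 5(2). By Lemmas 3 and 4(3), every level $t\le h$ satisfies
$$\sum_{|y|=t}\|\hat q(y)-q(y)\|\le\Delta:=\kappa\tau+2nA\kappa^2\lambda\bar{\mathcal L}=O(n^5\kappa^{15}k_0\tau).$$
Hence $\sum_{|y|=t}|\hat p(y)-P_j(y)|\le\sqrt d\,\Delta$ for every $t\le n$.

Taking positive parts cannot increase the $\ell_1$ distance to a nonnegative vector. Rescaling to the mass of that vector at most doubles the distance. So for every prefix $x$, the returned model satisfies
$$P_j(x)\,\mathrm{TV}\big(\hat P^{(i)}(\cdot\mid x),P_j(\cdot\mid x)\big)\le\sum_o|\hat p(xo)-P_j(xo)|,$$
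where the conditional laws are those of the next symbol. Coupling symbol by symbol gives $\mathrm{TV}(\hat P^{(i)},P_j)\le n\sqrt d\,\Delta$. We take $\mathcal E_0$ to be the largest value of $n\sqrt d\,\Delta/\tau$ over $\tau\in\{\tau_0,\dots,\tau_I\}$.

**Selection.** Two models satisfy $\mathrm{TV}(P',P'')=\mathbb E_{y\sim P'}\max\{1-P''(y)/P'(y),0\}$. All pairwise distances can therefore be estimated to within $\tau_I$ in polynomial time, with failure probability at most $\delta/(2H)$.

Let $i^*$ be the largest index with $\tau_{i^*}\ge\kappa e_j$. If there is none, the guarantee in Definition 2 is trivial. All runs $i\le i^*$ are accurate. The estimated distance between $\hat P^{(i^*)}$ and an earlier $\hat P^{(i)}$ is thus at most $2\mathcal E_0\tau_i+\tau_I\le3\mathcal E_0\tau_i$, so the selected index is at least $i^*$.

The selected model is then within $4\mathcal E_0\tau_{i^*}$ of $\hat P^{(i^*)}$, and within $5\mathcal E_0\tau_{i^*}$ of $P_j$. Maximality of $i^*$ gives $\tau_{i^*}\le2\kappa e_j+\eta/H$, which proves the claimed value of $\mathcal E$.

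**Queries.** By Lemma 5(1), each run has at most $nk_0+1$ passes, whether or not it is accurate. A pass measures at most $3Adn^2$ candidates, with $(A+1)d$ queries each. Adding the $d$ initial queries and summing over the $I+1$ runs gives the bound on $Q$. ∎
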